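\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\Exp}{{\mathbb E}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{Capacity Region of Two-User Gaussian Degraded Interference Channels to Within a Vanishing Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives an outer bound on the capacity region of the two-user scalar Gaussian degraded interference channel, or equivalently the Z-interference channel with weak interference. The bound is a minimization over two real parameters. If the total received signal to noise ratio at the noisier receiver is $\mathsf S>5$, Gaussian superposition with power control comes within $\frac12\log\frac{\mathsf S}{\mathsf S-5}$ of the entire boundary. Thus the capacity region is determined to within a gap that vanishes with power, uniformly in all other parameters. At finite power, the boundary is determined exactly under an explicit condition, which holds whenever the rate of the weaker user is at least $1.15$ bits. The main tool is a sharp dimension-free logarithmic Sobolev inequality for pairs of distributions in convex order.
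\end{abstract}

\section{Introduction}
Degradedness settles the Gaussian broadcast channel, but it has not settled the Gaussian interference channel (IC). Jose and Vishwanath \cite{JV} used genie-MAC bounds to show that successive cancellation achieves the sum capacity of $K$-user Gaussian degraded ICs, extending the two-user result \cite{Sato,Sason}. The price of giving a weak user more than its successive cancellation rate is unknown even for two users. This question goes back to Sato \cite{Sato}, and Costa \cite{Costa85} showed that it is the capacity problem of the Z-interference channel with weak interference.

There is a natural candidate for the answer. Costa's \emph{noiseberg} scheme \cite{Costa11} confines the weak user to a fraction of the time and lets the strong user water-fill around it. This scheme attains the Han--Kobayashi region with Gaussian inputs \cite{CGNN}. On the converse side, there are the bounds of Sato and Kramer \cite{Sato,Kramer}, the second corner point of Polyanskiy and Wu \cite{PW}, and the auxiliary-receiver bound of Gohari and Nair \cite{GN}. To our knowledge, none of these is known to be tight strictly between the two corner points. The region as a whole is known to within half a bit per real channel use \cite{ETW}. The preprint \cite{Cioffi} asserts Gaussian optimality for general multiuser channels through a single-user reduction, and we do not use it.

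The difficulty lies in the structure of the interference. The strong user can hide a fine code under a coarse one, so its variance says little about the harm it causes. Mixtures obstruct stability of the logarithmic Sobolev inequality for the same reason \cite{ELS}. Moreover, Liu \cite{Liu} showed that the relevant entropy functional need not have Gaussian maximizers when the power of the weak user is held fixed.

Our first goal is an entropy inequality that allows for both effects. We relax independence between the weak user's signal and its noise to a martingale condition. This leads to a logarithmic Sobolev inequality under convex order, with Gaussian extremizers and no dependence on dimension. The proof draws on information projections \cite{Csiszar}, the decomposition of martingale couplings into convex cells \cite{DT}, disintegration along the faces of a convex function \cite{CD}, and the heat-flow contraction of Kim and Milman \cite{KM}.

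Our second goal is to apply this inequality to the two-user channel. We obtain an outer bound that the noiseberg scheme meets to within $\frac12\log\frac{\mathsf S}{\mathsf S-5}$, where $\mathsf S>5$ is the total received signal to noise ratio at the weak receiver. This covers the whole boundary, including the part where power control is used, and gives the exact tradeoff in the limit of a powerful interferer. We also determine an explicit part of the boundary exactly at finite power. That part is the whole boundary when the signal to interference plus noise ratio (SINR) of the weak user is at least $3.93$. We do not prove exact optimality of the noiseberg scheme at finite power outside this part.

Section \ref{sec:model} describes the channel and collects standard facts. Section \ref{sec:ineq} proves the entropy inequality. Section \ref{sec:cap} derives the capacity results, which are collected in Theorem \ref{thm:main}. Section \ref{sec:concl} concludes.

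\section{System Model}
\label{sec:model}
We consider the real memoryless channel
\begin{equation}
\label{eq:ch}
Y_1=X_1+X_2+Z_1,\qquad Y_2=h_{21}X_1+X_2+Z_2,
\end{equation}
where $Z_i\sim\calN(0,N_i)$ and $N_1>N_2>0$. The messages are independent, and receiver $i$ decodes message $i$. Codewords of length $n$ satisfy $|x_i|^2\le nP_i$, with $P_i>0$. We put $P=P_1+P_2$, $\delta=N_1-N_2$ and $\mathsf S=P/N_1$.

The case $h_{21}=1$ is the degraded IC. Every two-user channel with a unit-rank matrix of nonzero gains takes this form after scaling and relabeling, unless its two receivers are equivalent. The case $h_{21}=0$ is the Z-interference channel with weak interference. Our outer bound holds for every $h_{21}$. Our achievability results hold for $h_{21}=0$ and for $|h_{21}|\ge1$.

\subsection{Notation}
Logarithms are natural, and $C(x)=\frac12\log(1+x)$. Probability measures on $\bbR^n$ are assumed to have a finite second moment $M(\mu)=\int|x|^2d\mu$, and $\Var\mu$ is the trace of the covariance. We write $h$, $D$ and $W_2$ for differential entropy, relative entropy and quadratic Wasserstein distance. A measure and its density share a symbol. The convex order $\mu\preceq\nu$ means that $\int\chi\,d\mu\le\int\chi\,d\nu$ for all convex $\chi$.

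For $k>0$, a probability measure $\pi$ is \emph{$k$-log-concave} if its density on the affine hull of its support is $e^{-k|x|^2/2}$ times a log-concave function. Gradients are taken in this hull, on the relative interior $\Omega$ of the support. The relative Fisher information is $J(\mu\|\pi)=\int|\nabla\log\frac{d\mu}{d\pi}|^2d\mu$ if $D(\mu\|\pi)<\infty$ and $\frac{d\mu}{d\pi}\in W^{1,1}_{\rm loc}(\Omega)$. It is infinite otherwise.

For $0<y<1$, we use the positive quantities
\[
\ell=-\log y,\qquad \eta=1-y,\qquad A=\ell-\eta,\qquad B=\eta-y\ell,
\]
which satisfy $A+B=\ell\eta$. We also put
\begin{equation}
\label{eq:const}
\beta=\frac{A-B}{\ell},\qquad k_y=y-\beta=\frac{2\eta}{\ell}-1,\qquad \alpha_y=\frac{\ell^2}{8A}.
\end{equation}
Since $A=\int_0^\ell(\ell-z)e^{-z}dz$ has a decreasing integrand and $A-B=\int_0^\ell z(\ell-z)e^{-z}dz$, we have
\begin{equation}
\label{eq:beta}
0<\beta\le A/2 .
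\end{equation}
Finally, $k_y>0$ exactly when $y>y_0=0.2031\ldots$, the root of $\ell=2\eta$.

\subsection{Standard Facts}
\begin{itemize}
\item[(F1)] If $\mu\preceq\nu$, there are $V\sim\mu$ and $Y\sim\nu$ with $\Exp[Y|V]=V$ \cite{Strassen}. Hence $W_2^2(\mu,\nu)\le M(\nu)-M(\mu)$.
\item[(F2)] The $k$-log-concave measures are closed under weak limits and uniformly sub-Gaussian about their means. They satisfy $\Var\pi\le n/k$ and $\frac k2W_2^2(\mu,\pi)\le D(\mu\|\pi)\le\frac1{2k}J(\mu\|\pi)$ \cite{BGL}. If $g$ is smooth and $\int\nabla g\,d\pi=0$, then $\Var_\pi g\le\frac1{2k}\int|\nabla g|^2d\pi$ \cite{CFM}.
\item[(F3)] If $\pi$ is log-concave and $D(\mu\|\pi)<\infty$, then $\sqrt{J(\mu\|\pi)}$ is the least $L\ge0$ such that $D(\mu\|\pi)-D(\mu'\|\pi)\le LW_2(\mu,\mu')$ for all $\mu'$ \cite[Thms.~2.4.9 and 10.4.9]{AGS}.
\item[(F4)] Let $\pi$ be a compactly supported log-concave density, let $D(\mu^0\|\pi)$ and $D(\mu^1\|\pi)$ be finite, and let $\kappa$ be arbitrary. There are $U\sim\kappa$ and $V_i\sim\mu^i$ such that each pair $(U,V_i)$ is $W_2$-optimal and $V_t=(1-t)V_0+tV_1$ satisfies
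\[
D(V_t\|\pi)\le(1-t)D(V_0\|\pi)+tD(V_1\|\pi),\qquad 0\le t\le1 .
\]
This is convexity along generalized geodesics \cite[Ch.~9]{AGS}. A singular $\kappa$ is covered by smoothing it, since optimality passes to weak limits and $D$ is lower semicontinuous.
\end{itemize}

\section{An Entropy Inequality Under Convex Order}
\label{sec:ineq}
Adding an independent centered signal to a noise increases its law in convex order. We therefore study the largest entropy gain that this order allows. For a $\theta$-log-concave $\gamma$ with $D(\mu\|\gamma)<\infty$, define
\[
F(\mu,\gamma)=D(\mu\|\gamma)-\inf_{\mu'\succeq\mu}D(\mu'\|\gamma).
\]
We first describe the minimizer and split it into log-concave pieces. We then bound $F$ by a Fisher information.

\begin{lem}
\label{lem:proj}
There is a convex function $\varphi$ on $\Omega$ such that $\nu=e^\varphi\gamma$ is a probability measure, $\mu\preceq\nu$, and $\int\varphi\,d\mu=\int\varphi\,d\nu$. The infimum is attained at $\nu$, and
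\[
F(\mu,\gamma)=D(\mu\|\nu)\le D(\mu\|e^\chi\gamma)
\]
for every convex $\chi$ with $\int e^\chi d\gamma=1$.
\end{lem}
\begin{IEEEproof}
Let $f=d\mu/d\gamma$, and maximize $\int(f\chi-e^\chi)d\gamma$ over convex $\chi$. Since $f\chi-\frac12e^\chi\le f\log(2f)-f$, the integrals $\int e^\chi d\gamma$ are bounded along a maximizing sequence. By Jensen's inequality on small balls, the sequence is locally bounded above. A subsequence therefore converges locally uniformly, or tends to $-\infty$ everywhere. Fatou's lemma excludes the second case and shows that the limit $\varphi$ is a maximizer.

Compare $\varphi$ with $(1-t)\varphi+t\chi$, where $\chi$ is convex and Lipschitz, and let $t\downarrow0$. Monotone convergence gives
\[
\int(\chi-\varphi)\,d\mu\le\int(\chi-\varphi)\,d\nu ,
\]
with both sides finite. Multiplying $\chi$ by large constants shows that $\nu$ has mass one and $\mu\preceq\nu$. Taking $\chi=0$ gives $\int\varphi\,d\nu\le\int\varphi\,d\mu$. The reverse inequality holds because $\varphi$ is an increasing limit of Lipschitz convex functions.

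For $\mu'\succeq\mu$ with finite relative entropy, we now have $D(\mu'\|\gamma)\ge\int\varphi\,d\mu'\ge\int\varphi\,d\mu=D(\nu\|\gamma)$. Thus $F=D(\mu\|\gamma)-\int\varphi\,d\mu=D(\mu\|\nu)$. The last assertion follows from the maximality of $\varphi$.
\end{IEEEproof}

We call $\nu$ the \emph{projection} of $\mu$. The convex sets $\{x:u\in\partial\varphi(x)\}$, on which $\varphi$ is affine, are its \emph{cells}. A subscript $u$ denotes conditioning on $\nabla\varphi=u$.

\begin{lem}
\label{lem:cell}
The label $U=\nabla\varphi$ has the same law under $\mu$ and $\nu$. For almost every $u$, we have $\mu_u\preceq\nu_u$ and $d\mu_u/d\nu_u=d\mu/d\nu$, and both $\gamma_u$ and $\nu_u$ are $\theta$-log-concave. In particular, $F(\mu,\gamma)=\Exp D(\mu_U\|\nu_U)$.
\end{lem}
\begin{IEEEproof}
Take $(V,Y)$ from (F1). The nonnegative variable $\varphi(Y)-\varphi(V)-\nabla\varphi(V)\cdot(Y-V)$ has mean zero. Since $\varphi$ is differentiable almost everywhere, $\nabla\varphi(Y)=\nabla\varphi(V)$ almost surely. Conditioning on this value proves everything except log-concavity.

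Restrict $e^{\theta|x|^2/2}\gamma$ to a convex body contained in $\Omega$, and normalize it to a log-concave probability measure $\pi$. Let $E_0,E_1$ be finite unions of closed rational boxes, and put $E_t=(1-t)E_0+tE_1$ for rational $t\in[0,1]$. Take any set of labels of positive probability on which $\pi_u(E_0)$ and $\pi_u(E_1)$ are bounded away from zero. Let $\kappa$ be the law of the label conditioned on this set, and put $\mu^i=\int\pi_u(\cdot|E_i)\,d\kappa(u)$.

By Brenier's theorem, the only optimal coupling of $\mu^i$ with $\kappa$ is given by $\nabla\varphi$. In (F4), the points $V_0$, $V_1$ and $V_t$ therefore lie in the same cell, and $V_t\in E_t$. The chain rule gives
\[
D(V_t\|\pi)\ge D(\kappa\|(\nabla\varphi)_\#\pi)-\int\log\pi_u(E_t)\,d\kappa(u),
\]
with equality at $t=0,1$. The set of labels was arbitrary, so (F4) yields $\pi_u(E_t)\ge\pi_u(E_0)^{1-t}\pi_u(E_1)^t$ for almost every $u$.

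These countably many inequalities extend to all compact sets by approximation from outside. Exhausting $\Omega$ and applying Borell's characterization \cite{Borell}, we find that $e^{\theta|x|^2/2}\gamma_u$ has a log-concave density on its affine hull. The same holds for $\nu_u\propto e^{u\cdot x}\gamma_u$.
\end{IEEEproof}

Fix the dimension $n$. Let $\theta\ge k>0$, $b=\theta-k$ and $\alpha>0$. For a $k$-log-concave $\pi$, let $\pi^b\propto e^{-b|x|^2/2}\pi$, so that
\begin{equation}
\label{eq:Falt}
F(\mu,\pi^b)=\max_{\mu'\succeq\mu}\Big[D(\mu\|\pi)-D(\mu'\|\pi)-\frac b2\big(M(\mu')-M(\mu)\big)\Big].
\end{equation}
This expression is unchanged when $\mu$ and $\pi$ are translated together. The optimization problem of interest is
\begin{equation}
\label{eq:opt}
\calM(k,\theta,\alpha)=\sup_{\mu,\pi}\big[F(\mu,\pi^b)-\alpha J(\mu\|\pi)\big],
\end{equation}
over $k$-log-concave $\pi$ and $\mu$ with $J(\mu\|\pi)<\infty$. The choice $\mu=\pi$ shows that $\calM\ge0$. We call a pair $(\mu,\pi)$ \emph{reduced} if $\mu\preceq\nu$ for some $\nu\propto e^{u\cdot x}\pi^b$. This $\nu$ is then the projection of $\mu$.

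\begin{lem}
\label{lem:max}
The supremum (\ref{eq:opt}) is finite and is attained at a reduced pair. The function $\calM$ is locally Lipschitz on $\{\theta>k\}$, and $\calM(1,1,\alpha)$ is continuous in $\alpha$.
\end{lem}
\begin{IEEEproof}
Given $(\mu,\pi)$, apply Lemma \ref{lem:cell} with $\gamma=\pi^b$. Almost every $\pi_u$ is $k$-log-concave, and $(\mu_u,\pi_u)$ is reduced. Approximate $\sqrt{d\mu/d\pi}$ in $H^1(\pi)$ by functions smooth in $\Omega$. A subsequence converges in $H^1(\pi_u)$ for almost every $u$. Restriction to a cell only discards components of the gradient, so $\Exp J(\mu_U\|\pi_U)\le J(\mu\|\pi)$. Hence some reduced pair is at least as good as $(\mu,\pi)$.

For a reduced pair, (\ref{eq:Falt}) and (F1)--(F3) give $F\le\sqrt J\,W_2(\mu,\nu)\le\sqrt{nJ/\theta}$. Thus $\calM$ is finite, and $J$ is bounded along a maximizing sequence of reduced pairs $(\mu_j,\pi_j)$. Translate so that $\mu_j$ and $\nu_j$ are centered. By (F2), the means of the $\pi_j$ are bounded, and all three sequences have bounded fourth moments. Along a subsequence, they converge in $W_2$ to $\mu\preceq\nu$ and a $k$-log-concave $\pi$, and $J(\mu_j\|\pi_j)\to J_\infty$.

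Let $\mu'=g\pi$ with $g$ bounded and continuous. Applying (F3) to the normalized measures $g\pi_j$ gives
\[
\limsup_jD(\mu_j\|\pi_j)\le D(\mu'\|\pi)+\sqrt{J_\infty}\,W_2(\mu,\mu').
\]
By approximation, this holds for every $\mu'$. Taking $\mu'=\mu$ and using lower semicontinuity gives $D(\mu_j\|\pi_j)\to D(\mu\|\pi)$. Then (F3) gives $J(\mu\|\pi)\le J_\infty$. Also $D(\nu\|\pi)\le\liminf D(\nu_j\|\pi_j)$. By (\ref{eq:Falt}), the pair $(\mu,\pi)$ is a maximizer, and passing to a cell makes it reduced.

Finally, scaling gives $\calM(k,\theta,\alpha)=\calM(1,\theta/k,\alpha k)$. The function $\calM(1,\cdot,\cdot)$ is finite, and it is convex as a supremum of affine functions. This proves the regularity assertions.
\end{IEEEproof}

Next, we perturb a maximizer. The main perturbation moves $\pi$ towards a Gaussian measure and carries $\mu$ along with it.

\begin{lem}
\label{lem:flow}
The function $\calM$ is nondecreasing along every $C^1$ curve in $\{\theta>k>0,\ \alpha>0\}$ that satisfies
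\begin{equation}
\label{eq:curve}
\dot\theta=\theta,\qquad \dot\alpha=-\frac{(2\alpha\dot k-\frac12)^2}{2(\theta-k)} .
\end{equation}
\end{lem}
\begin{IEEEproof}
Fix a point where $\calM$ is differentiable, and take a reduced maximizer. Work in its affine hull, with the origin chosen so that $\nu=\psi\pi$ and $\psi\propto e^{-b|x|^2/2}$. Put
\[
f=\frac{d\mu}{d\pi},\qquad w=\frac{d\mu}{d\nu},\qquad r=-\nabla\log f,\qquad
(J,G,T)=\int\big(|r|^2,\ r\cdot x,\ |x|^2\big)\,d\mu .
\]
We claim that
\begin{equation}
\label{eq:grad}
\partial_\alpha\calM=-J,\qquad \partial_k\calM=2\alpha G,\qquad \partial_\theta\calM\ge\frac{bT-G}{2\theta}.
\end{equation}
The first relation follows by varying $\alpha$ with the pair fixed. For the second, replace $\pi$ by the normalization of $e^{-(k'-k)|x|^2/2}\pi$. This leaves $F$ unchanged and replaces $r$ by $r-(k'-k)x$. We prove the third in three steps.

\emph{Step 1: Transport.} Let $X\sim\pi$, let $Z$ be an independent standard Gaussian vector, and let $\pi_t$ be the law of
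\[
X_t=e^{-kt}X+\sqrt{(1-e^{-2kt})/k}\,Z .
\]
For $t>0$, we have $\pi_t=e^{-k|x|^2/2-a_t}$, where $a_t$ is smooth with bounded Hessian, and is convex by Pr\'ekopa's theorem. Since $\partial_t\pi_t=-\nabla\cdot(\pi_t\nabla a_t)$, the flow of $\nabla a_t$ transports these measures. By convexity, the backward flow maps are $1$-Lipschitz, as in \cite{KM}. Since $\int|\nabla a_t|\,d\pi_t=O(t^{-1/2})$, they extend to time zero. This gives $1$-Lipschitz maps $S_t$ that push $\pi_t$ to $\pi$ and satisfy $\int|S_t(x)-x|\,d\pi_t\to0$.

Put $f_t=f\circ S_t$, $\mu_t=f_t\pi_t$ and $r_t=-\nabla\log f_t$. The same flow transports $\mu_t$, and $D(\mu_t\|\pi_t)=D(\mu\|\pi)$. By data processing and (F3), every $\mu'$ satisfies
\[
D(\mu_t\|\pi_t)-D(\mu'\|\pi_t)\le D(\mu\|\pi)-D(S_{t\#}\mu'\|\pi)\le\sqrt J\,W_2(\mu_t,\mu').
\]
Hence $J(\mu_t\|\pi_t)\le J$. Approximating $\sqrt f$ in $L^2(\pi)$ by bounded Lipschitz functions shows that $\sqrt{f_t}\to\sqrt f$ in $L^2_{\rm loc}(\Omega)$. It follows that $\mu_t\to\mu$ in total variation, and that $\nabla\sqrt{f_t}\to\nabla\sqrt f$ weakly in $L^2_{\rm loc}(\Omega)$.

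\emph{Step 2: A lower bound on $F$.} Write $K_tg(x)=\Exp[g(X_t)|X=x]$. For small $t$, define $b_t$ by $K_te^{-b_t|\cdot|^2/2}\propto\psi$. A Gaussian integral gives $b_t=b+2b\theta t+o(t)$. Let $g\pi_t$ be the projection of $\mu_t$ relative to $\pi_t^{b_t}$, and put $F_t=D(\mu_t\|g\pi_t)$. Since $ge^{b_t|x|^2/2}$ is convex, completing the square shows that $K_tg/\psi$ is convex.

Let $w_t(x)=\Exp[w(X)|X_t=x]$. It is well defined because $\int w\,d\pi=\int\psi^{-1}d\mu\le\int\psi^{-1}d\nu=1$. From $\mu\preceq\nu$, we get
\[
\int w_tg\,d\pi_t=\int\frac{K_tg}{\psi}\,d\mu\le\int\frac{K_tg}{\psi}\,d\nu=1 .
\]
Define $w^{j}_t$ in the same way from $w^j=\min(w,j)+1/j$. Gibbs' inequality gives $F_t\ge\int\log w^j_t\,d\mu_t-\log(1+1/j)$.

\emph{Step 3: Differentiation.} For $t>0$, the function $w^j_t$ has bounded first and second derivatives in $x$, and
\[
(\partial_t+\nabla a_t\cdot\nabla)w^j_t=\pi_t^{-1}\nabla\cdot(\pi_t\nabla w^j_t).
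\]
Integration by parts gives
\[
\frac d{dt}\int\log w^j_t\,d\mu_t=\int\Big|\nabla\log w^j_t+\frac{r_t}2\Big|^2d\mu_t-\frac14J(\mu_t\|\pi_t).
\]
Integrate from zero and let $j\to\infty$. By Fatou's lemma,
\[
F_t\ge D(\mu\|\nu)+\int_0^t\Big(\int\Big|\nabla\log w_\tau+\frac{r_\tau}2\Big|^2d\mu_\tau-\frac J4\Big)d\tau .
\]
The inner integral is $\int|\sqrt{f_\tau}\,\nabla\log w_\tau-\nabla\sqrt{f_\tau}|^2d\pi_\tau$. The function $w_\tau$ is the ratio of Gaussian smoothings of $w\pi$ and $\pi$, both of which lie in $L^1\cap W^{1,1}_{\rm loc}(\Omega)$. Thus $(w_\tau,\nabla w_\tau)\to(w,\nabla w)$ locally in measure. Egorov's theorem on $\{w>0\}$ and the weak convergence in Step 1 show that the lower limit of the inner integral is at least $\int|\nabla\log w+r/2|^2d\mu$. Since $\nabla\log w=bx-r$, we obtain
\[
\calM(k,k+b_t,\alpha)\ge F_t-\alpha J\ge\calM(k,\theta,\alpha)+tb(bT-G)+o(t).
\]
This proves (\ref{eq:grad}).

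For any real $\dot k$, put $c=2\alpha\dot k-\frac12$. By (\ref{eq:grad}),
\[
\dot k\,\partial_k\calM+\theta\,\partial_\theta\calM-\frac{c^2}{2b}\,\partial_\alpha\calM\ge\frac1{2b}\int|cr+bx|^2d\mu\ge0
\]
at almost every point. The coefficients are continuous and $\nabla\calM$ is locally bounded. Mollifications of $\calM$ therefore satisfy the same inequality up to an error that vanishes locally uniformly. Integrating along the curve completes the proof.
\end{IEEEproof}

Two solutions of (\ref{eq:curve}) connect the inequality we need to the usual logarithmic Sobolev inequality.

\begin{thm}
\label{thm:lsi}
Let $y_0<y<1$, and let $\pi$ be $k_y$-log-concave on $\bbR^n$. For all $\mu\preceq\mu'$,
\[
D(\mu\|\pi)\le D(\mu'\|\pi)+\frac\beta2\big(M(\mu')-M(\mu)\big)+\alpha_yJ(\mu\|\pi).
\]
\end{thm}
\begin{IEEEproof}
We must show that $\calM(k_y,y,\alpha_y)=0$. If $2\alpha k\ge1$, then $\calM=0$ by (F2), because $F\le D(\mu\|\pi)$.

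If $4\alpha k\ge1$ and $\theta>k$, the curve $t\mapsto(k+t/(4\alpha),\theta e^t,\alpha)$ stays in $\{\theta>k\}$ and satisfies (\ref{eq:curve}). It eventually reaches $2\alpha k\ge1$, so $\calM(k,\theta,\alpha)=0$. Letting $\theta\downarrow k$ in (\ref{eq:Falt}) gives $\calM(1,1,\frac14)=0$.

Now parametrize $(k_y,y,\alpha_y)$ by $t=\log y$. Then
\[
\dot k_y=\frac{2B}{\ell^2},\qquad \dot\alpha_y=-\frac{\ell(A-B)}{8A^2},\qquad 2\alpha_y\dot k_y-\frac12=-\frac{A-B}{2A},
\]
so (\ref{eq:curve}) holds. Thus $\calM(k_y,y,\alpha_y)$ is nondecreasing in $y$. It is at most $\calM(k_y,k_y,\alpha_y)=\calM(1,1,\alpha_yk_y)$, which tends to $\calM(1,1,\frac14)=0$ as $y\uparrow1$.
\end{IEEEproof}

\begin{rem}
Equality holds for $\pi=\calN(0,I/k_y)$, $\mu=\calN(0,I)$ and $\mu'=\calN(0,I/y)$. Take this $\pi$, let $y\downarrow y_0$, and optimize the scale. For independent $X,V$ with finite second moments, where $V$ has finite Fisher information $J(V)$, this gives
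\[
I(X;X+V)\le\sqrt{y_0(1-y_0)}\,\sqrt{\Exp|X|^2\,J(V)}
\]
in every dimension. The constant $0.4023\ldots$ is attained by Gaussians with signal to noise ratio $1/y_0-1$.
\end{rem}

\section{Capacity Region of Degraded Interference Channels}
\label{sec:cap}
A private signal of power $q$ sent by user 2 reduces the sum rate by the amount
\[
H(q)=\frac12\log\frac{q+N_1}{q+N_2}
\]
in the formulas below. For $0<R\le C(P_1/N_1)$, define
\begin{equation}
\label{eq:Delta}
\Delta(R)=\min\Big\{\lambda H(q):\ 0<\lambda\le1,\ q\ge0,\ \lambda\,C\Big(\frac{P_1}{\lambda(q+N_1)}\Big)\ge R\Big\},
\end{equation}
and put $\Delta(0)=0$. The feasible set is compact, so the minimum exists.

\subsection{Achievability}
We use the scheme of \cite{Costa11}, with $h_{21}=0$ or $|h_{21}|\ge1$. Given $(\lambda,q)$, put $W=P+\lambda N_1+(1-\lambda)N_2$, and suppose that
\begin{equation}
\label{eq:water}
W\ge P_1/\lambda+q+N_1 .
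\end{equation}
During a fraction $1-\lambda$ of the time, user 2 transmits alone with power $W-N_2$. During the rest, user 1 transmits with power $P_1/\lambda$. User 2 then superposes a private Gaussian codeword of power $q$ and a common one of power $W-P_1/\lambda-q-N_1$. Its average power is $P_2$.

Receiver 1 decodes the common message and then its own. Receiver 2 decodes the common message, jointly with message 1 if $h_{21}\ne0$. It can do so because its multiple access channel is at least as good as that of receiver 1. It then decodes the private message. The resulting rates satisfy
\begin{equation}
\label{eq:ach}
R_1=\lambda\,C\Big(\frac{P_1}{\lambda(q+N_1)}\Big),\qquad R_1+R_2=\frac12\log\frac W{N_2}-\lambda H(q).
\end{equation}
For $\lambda=1$, this is plain superposition, and (\ref{eq:water}) reads $q\le P_2$.

\subsection{Outer Bound}
Let $X$ be a bounded random vector in $\bbR^n$, which will be the codeword of user 2. Let $\mu^\varepsilon$ be the law of $X$ plus independent $\calN(0,\varepsilon I)$ noise, and put
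\begin{equation}
\label{eq:Fheat}
F(\theta,\varepsilon)=F\big(\mu^\varepsilon,\calN(0,I/\theta)\big)=\max_{\mu'\succeq\mu^\varepsilon}\Big[h(\mu')-h(\mu^\varepsilon)-\frac\theta2\big(M(\mu')-M(\mu^\varepsilon)\big)\Big].
\end{equation}
We follow $F$ as $\varepsilon$ grows from $N_2$ to $N_1$. At a given $(\theta,\varepsilon)$, write $\mu=\mu^\varepsilon$, let $\nu$ be its projection, and define
\[
\rho=-\nabla\log\mu,\qquad s=-\nabla\log\nu=\theta x-\nabla\varphi,\qquad d=\rho-s,
\]
\[
p=M(\nu)-M(\mu),\qquad E=\langle s,d\rangle-\theta^2p .
\]
Inner products and norms are those of $L^2(\mu)$.

\begin{lem}
\label{lem:calc}
The following statements hold.
\begin{itemize}
\item[(a)] $E\ge0$ and $\|s\|^2+\theta^2p\le n\theta$.
\item[(b)] Near $(\theta,\varepsilon)$, the function $F$ has a smooth majorant that equals $F$ at this point. Its partial derivatives there are $-p/2$ in $\theta$ and $-\langle\rho,d\rangle/2$ in $\varepsilon$.
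\item[(c)] $F$ is continuous in $\theta$ and nonincreasing in $\varepsilon$. If $\theta\varepsilon<1$, then $F\le\frac n2(\theta\varepsilon-1-\log\theta\varepsilon)$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Convexity gives $\nu(z)\ge\nu(x)e^{-s(x)\cdot(z-x)-\theta|z-x|^2/2}$. Integrating over $z$ shows that $\nu$ is bounded. Hence $\varphi$ grows at most quadratically and $\nabla\varphi$ at most linearly, which justifies the integrations by parts below.

On a cell, $s=\theta x-u$, and $\mu_u$ and $\nu_u$ have the same mean. Together with $\int x\cdot s\,d\nu=\langle x,\rho\rangle=n$, this gives
\[
\langle x,d\rangle=\theta p,\qquad \int\nabla\varphi\cdot s\,d\nu=\langle\nabla\varphi,s\rangle,\qquad
\|s\|^2+\theta^2p=\int|s|^2d\nu=n\theta-\langle\nabla\varphi,s\rangle .
\]
The functions $z\mapsto\int\varphi(x+z)\,d\nu$ and $z\mapsto\int\varphi(x+z)\,d\mu$ are $C^2$. Their Laplacians at zero are $\langle\nabla\varphi,s\rangle$ and $\langle\nabla\varphi,\rho\rangle$. The first function is convex, so $\langle\nabla\varphi,s\rangle\ge0$. It also dominates the second, with equality at zero, so $\langle\nabla\varphi,d\rangle\le0$. Since $E=-\langle\nabla\varphi,d\rangle$, this proves (a).

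For (b), Lemma \ref{lem:proj} gives $F(\theta',\varepsilon')\le D(\mu^{\varepsilon'}\|c^n\nu(c\,\cdot))$ with $c=\sqrt{\theta'/\theta}$. Differentiate, using the heat equation and $\langle x,d\rangle=\theta p$.

For (c), $F$ is convex in $\theta$ by (\ref{eq:Fheat}). The competitors in Lemma \ref{lem:proj} are closed under translation and mixing, so data processing gives monotonicity in $\varepsilon$. The competitor $\mu^{1/\theta}$ gives $F\le D(\calN(0,\varepsilon I)\|\calN(0,I/\theta))$.
\end{IEEEproof}

Applying Theorem \ref{thm:lsi} on each cell bounds $F$ from above. We also need a lower bound with the same Gaussian equality case. Put $\xi=\eta/y$ and $\zeta=\beta/y$. By (\ref{eq:const}),
\begin{equation}
\label{eq:ids}
2\alpha_y(\xi+\zeta)=\frac\ell{2y},\qquad \alpha_y(\xi^2-\zeta^2)=\frac B{2y^2}.
\end{equation}

\begin{lem}
\label{lem:two}
Let $\theta=y\in(y_0,1)$ and $\underline F=\frac12y\ell p-\frac B{2y^2}\|s\|^2$. Then
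\[
0\le F-\underline F\le\alpha_y\|d-\xi s\|^2+\frac\ell{2y}E .
\]
\end{lem}
\begin{IEEEproof}
On the cell with label $u$, the measure $\pi\propto e^{\zeta(y|x|^2/2-u\cdot x)}\nu_u$ is $k_y$-log-concave. The gradient of $-\log(d\mu_u/d\pi)$ is the component of $d+\zeta s$ along the cell. Theorem \ref{thm:lsi} with $\mu'=\nu_u$ reads $D(\mu_u\|\nu_u)\le\alpha_yJ(\mu_u\|\pi)$. Averaging gives $F\le\alpha_y\|d+\zeta s\|^2$. By (\ref{eq:ids}), this is the upper bound.

For the lower bound, translate a cell so that $\mu_u$ and $\nu_u$ are centered. Let
\[
\mathcal Z_t=\min_z\int e^{-t|x|^2/2+z\cdot x}d\nu_u ,
\]
and let $z_t$ be the minimizer in the span of the support. The corresponding tilted measure is centered and $(y+t)$-log-concave. Call its second moment $V_t$. Then $(\log\mathcal Z_t)'=-V_t/2$. The centering condition makes $\dot z_t\cdot x$ the linear regression of $|x|^2/2$, so (F2) gives
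\[
V_t'=-2\Var\big(|x|^2/2-\dot z_t\cdot x\big)\ge-2\Var\big(|x|^2/2\big)\ge-\frac{V_t}{y+t}.
\]
Thus $V_t\ge yV_0/(y+t)$, and $-\log\mathcal Z_\eta\ge\frac12y\ell\Var\nu_u$. Gibbs' inequality now gives
\[
D(\mu_u\|\nu_u)\ge\frac{y\ell}2\Var\nu_u-\frac\eta2\Var\mu_u=\frac{y\ell}2\big(\Var\nu_u-\Var\mu_u\big)-\frac B2\Var\mu_u .
\]
Since $y^2\Var\mu_u\le\int|s|^2d\mu_u$, averaging completes the proof.
\end{IEEEproof}

These estimates integrate to the following extremal inequality.

\begin{lem}
\label{lem:ext}
Let $q\ge0$, $m>0$ and $0<y<1$ satisfy
\begin{equation}
\label{eq:kkt}
\frac{mA}2\ge H(q),\qquad m\eta\ge\frac\delta{q+N_2},
\end{equation}
with equality in the second relation if $q>0$. Let $\theta=y/(q+N_1)$. Then, for every bounded $X$,
\[
mF(\theta,N_1)-h(\mu^{N_1})+h(\mu^{N_2})\le n\Big(\frac{mA}2-H(q)\Big).
\]
\end{lem}
\begin{IEEEproof}
Put $v=q+\varepsilon$, $v_0=q+N_2$ and $L=\log(v/v_0)$. In the first two cases below, we extend $m$ and $y$ to smooth functions of $\varepsilon\in(N_2,N_1]$ such that
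\begin{equation}
\label{eq:slope}
m\eta+1=cv .
\end{equation}
The constant $c$ is fixed by the values at $N_1$. By (\ref{eq:kkt}), $c\ge1/v_0$, with equality if $q>0$. Put
\[
\theta=y/v,\qquad \Phi(\varepsilon)=mF(\theta,\varepsilon)-h(\mu^\varepsilon)+h(\mu^{N_2}).
\]
Let $\Phi'$ denote the derivative computed with the majorant of Lemma \ref{lem:calc}(b). It bounds the upper right derivative of $\Phi$. By Lemma \ref{lem:calc}(c), $\liminf_{\varepsilon'\uparrow\varepsilon}\Phi(\varepsilon')\ge\Phi(\varepsilon)$. Continuous upper bounds on $\Phi'$ may therefore be integrated.

To evaluate $\Phi'$ at a given $\varepsilon$, rescale space so that $v=1$ there. Then $\theta=y$, and (\ref{eq:slope}) gives
\begin{equation}
\label{eq:yprime}
my'=m'\eta-m\eta-1,\qquad m\theta'=m'\eta-m-1 .
\end{equation}
Put $\Gamma=m+2+2(m+1)\xi$ and $\Lambda=(m+1)\xi^2-1$, so that $\Gamma+\Lambda=(m+1)/y^2$. By de Bruijn's identity and $\rho=d+s$,
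\begin{align}
-2\Phi'&=\|\rho\|^2+m\langle\rho,d\rangle-(m+1-m'\eta)p-2m'F\nonumber\\
&=(m+1)\|d-\xi s\|^2+\Gamma E-\Lambda\big(\|s\|^2+y^2p\big)+m'(\eta p-2F).\label{eq:Phi}
\end{align}

\emph{Case I: The first relation in (\ref{eq:kkt}) is an equality.} Define $m$ and $y$ by (\ref{eq:slope}) and $mA=L$. This is possible because $A/\eta$ increases from $0$ to $\infty$ with $\ell$. We have
\begin{equation}
\label{eq:ratio}
1+\frac{k_y\ell}A=\frac\eta A\ge\frac{e^L-1}L\ge1+\frac L2 .
\end{equation}
Hence $k_y>0$, so $y>y_0$ and $\ell<2$. Using $\ell=2A+k_y\ell$, we obtain
\[
m=\frac LA\le\frac{2k_y\ell}{A^2}\le\frac{4k_y}A+\frac{4k_y^2}{A^2}.
\]
Together with (\ref{eq:beta}), this gives
\begin{equation}
\label{eq:key}
\sqrt{m+1}\le1+\frac{2k_y}A\le1+\frac{k_y}\beta=\frac1\zeta .
\end{equation}
Differentiating $mA=L$ and using (\ref{eq:yprime}) gives $m'B=y^2\Lambda$. So (\ref{eq:Phi}) becomes
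\[
-2\Phi'=(m+1)\|d-\xi s\|^2+\Gamma E-2m'(F-\underline F).
\]
If $m'\le0$, this is nonnegative by Lemmas \ref{lem:calc}(a) and \ref{lem:two}. If $m'>0$, then (\ref{eq:ids}) and (\ref{eq:key}) give
\[
2m'\alpha_y=\frac{(m+1)\xi^2-1}{\xi^2-\zeta^2}\le m+1,\qquad
\frac{m'\ell}y=4m'\alpha_y(\xi+\zeta)\le2(m+1)\xi+2\sqrt{m+1}\le\Gamma .
\]
The upper bound in Lemma \ref{lem:two} again yields $\Phi'\le0$.

It remains to check that $mF\to0$ as $\varepsilon\downarrow N_2$. If $c=1/v_0$, then $y\to y_0$ and $m\to0$, while $F$ stays bounded by Lemma \ref{lem:calc}(c). Otherwise $q=0$, and the same lemma gives $mF\le nmA/2=nL/2\to0$. Thus $\Phi(N_1)\le0$.

\emph{Case II: Only the second relation in (\ref{eq:kkt}) is an equality.} Here $c=1/v_0$. Keep $m$ constant, define $y$ by (\ref{eq:slope}), and put $g(\varepsilon)=(mA-L)/2$. By (\ref{eq:yprime}), $2vg'=y\Lambda$. The quantity $\Lambda$ increases with $\varepsilon$, starting from $-1$. Also $g(N_2+)=0<g(N_1)$. Hence $g$ has a zero $\varepsilon_1\in(N_2,N_1)$, and $\Lambda\ge0$ on $[\varepsilon_1,N_1]$.

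On this interval, (\ref{eq:Phi}) and Lemma \ref{lem:calc}(a) give $\Phi'\le ng'$. Case I, with $\varepsilon_1$ in place of $N_1$, gives $\Phi(\varepsilon_1)\le0$. Therefore $\Phi(N_1)\le ng(N_1)$.

\emph{Case III: Both relations are strict.} Then $q=0$. Lower $m$ to the first value $m_1$ at which one of them is an equality. Apply Case I or II to $m_1$, and add the inequality $(m-m_1)F\le(m-m_1)nA/2$ from Lemma \ref{lem:calc}(c).
\end{IEEEproof}

Now consider codes that achieve $(R_1,R_2)$, with $0<R_1<C(P_1/N_1)$, and let $X$ be the codeword of user 2. Give $X_1$ to receiver 2. Fano's inequality yields
\[
nR_1\le h(Y_1)-h(\mu^{N_1})+o(n),\qquad nR_2\le h(\mu^{N_2})-h(Z_2)+o(n).
\]
Bounding $h(Y_1)$ by the Gaussian entropy, we get
\begin{equation}
\label{eq:sum}
n(R_1+R_2)\le\frac n2\log\frac{P+N_1}{N_2}-\big[h(\mu^{N_1})-h(\mu^{N_2})\big]+o(n).
\end{equation}
The law of $Y_1-\Exp X_1$ dominates $\mu^{N_1}$ in convex order. By (\ref{eq:Fheat}), every $\theta>0$ therefore satisfies
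\begin{equation}
\label{eq:R1}
nR_1\le F(\theta,N_1)+n\theta P_1/2+o(n).
\end{equation}

Let $(\lambda,q)$ attain $\Delta(R_1)$. Put $\theta=1/(P_1/\lambda+q+N_1)$ and $y=\theta(q+N_1)$. The rate constraint is active because $H$ is decreasing. Thus $R_1=\lambda\ell/2$ and $\theta P_1=\lambda\eta$.

The constrained rate has partial derivatives $A/2>0$ in $\lambda$ and $-\lambda\eta/(2(q+N_1))<0$ in $q$. Since $(\lambda,q)\ne(1,0)$, the Karush--Kuhn--Tucker conditions apply. They give a multiplier $m>0$ that satisfies the hypotheses of Lemma \ref{lem:ext}, with $mA/2=H(q)$ if $\lambda<1$. Combining that lemma with (\ref{eq:R1}) gives
\begin{equation}
\label{eq:cost}
\frac1n\big[h(\mu^{N_1})-h(\mu^{N_2})\big]+o(1)\ge\frac{m\lambda A}2-\frac{mA}2+H(q)=\lambda H(q)=\Delta(R_1).
\end{equation}

\subsection{Capacity Region}
We can now compare the two bounds. For $0<R\le C(P_1/N_1)$, put
\[
q_R=\frac{P_1}{e^{2R}-1}-N_1,\qquad r_R=\frac{\delta}{q_R+N_2}.
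\]

\begin{thm}
\label{thm:main}
Consider the channel (\ref{eq:ch}) with $N_1>N_2$, and with $h_{21}=0$ or $|h_{21}|\ge1$. For $0\le R_1\le C(P_1/N_1)$, let $R_2^*(R_1)$ be the largest rate of user 2 in the capacity region, and put
\[
\overline R_2(R_1)=\min\Big\{C\Big(\frac{P_2}{N_2}\Big),\ \frac12\log\frac{P+N_1}{N_2}-R_1-\Delta(R_1)\Big\}.
\]
\begin{itemize}
\item[(a)] $R_2^*(R_1)\le\overline R_2(R_1)$. This part holds for every $h_{21}$.
\item[(b)] If $P>5\delta$, then for every $R_1$,
\[
R_2^*(R_1)\ge\overline R_2(R_1)-\frac12\log\frac P{P-5\delta}.
\]
In particular, the gap is at most $\frac12\log\frac{\mathsf S}{\mathsf S-5}$ when $\mathsf S>5$.
\item[(c)] Suppose that $R_1>0$ and
\begin{equation}
\label{eq:exact}
\frac{2R_1}{1-e^{-2R_1}}-1\ge\frac{\log(1+r_{R_1})}{r_{R_1}} .
\end{equation}
Then, with $q=\min(q_{R_1},P_2)$,
\[
R_2^*(R_1)=C\Big(\frac q{N_2}\Big)+C\Big(\frac{P_2-q}{P_1+q+N_1}\Big).
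\]
\end{itemize}
\end{thm}
\begin{IEEEproof}
Part (a) follows from (\ref{eq:sum}), (\ref{eq:cost}) and the single-user bound. The endpoint $R_1=0$ is immediate. The other endpoint follows by taking a limit, since $\Delta$ is lower semicontinuous.

If $R_1=0$ or $q_{R_1}>P_2$, then (\ref{eq:ach}) with $(\lambda,q)=(1,P_2)$ shows that $R_2^*=C(P_2/N_2)$. Both (b) and (c) then hold. So assume that $q_{R_1}\le P_2$.

For (b), let $(\lambda,q)$ attain $\Delta(R_1)$. If (\ref{eq:water}) holds, then by (\ref{eq:ach}) the gap is at most
\[
\frac12\log\frac{P+N_1}W\le\frac12\log\Big(1+\frac\delta P\Big)\le\frac12\log\frac P{P-5\delta}.
\]
If (\ref{eq:water}) fails, then $\lambda<1$, since $\lambda=1$ would force $q=q_{R_1}\le P_2$. Thus $mA/2=H(q)$, and (\ref{eq:ratio}) gives $y>y_0>1/5$. It follows that
\[
q+N_1=y\,(P_1/\lambda+q+N_1)>W/5>P/5 .
\]
Now use (\ref{eq:ach}) with the parameters $(1,q_{R_1})$. Since $q_{R_1}\ge q$, the gap is at most
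\[
H(q_{R_1})\le H(q)=-\frac12\log\Big(1-\frac\delta{q+N_1}\Big)<\frac12\log\frac P{P-5\delta}.
\]

For (c), take $q=q_{R_1}$, $y=e^{-2R_1}$ and $m=r_{R_1}/\eta$. The second relation in (\ref{eq:kkt}) is then an equality, and the first is (\ref{eq:exact}). The calculation (\ref{eq:cost}) with $\lambda=1$ bounds the bracket in (\ref{eq:sum}) below by $nH(q)-o(n)$. This matches (\ref{eq:ach}).
\end{IEEEproof}

\begin{rem}
The left side of (\ref{eq:exact}) increases with $R_1$, and the right side decreases and is less than one. So (\ref{eq:exact}) holds whenever $e^{-2R_1}\le y_0$, and in particular for $R_1\ge1.15$ bits. If it holds at $R_1=C(P_1/(P_2+N_1))$, then superposition achieves the entire capacity region. A sufficient condition is $P_1/(P_2+N_1)\ge1/y_0-1=3.92\ldots$.
\end{rem}

\begin{rem}
For fixed $P_1$, $N_1$ and $N_2$, parts (a) and (b) give
\[
\lim_{P_2\to\infty}\big[C(P_2/N_2)-R_2^*(R_1)\big]=R_1+\Delta(R_1).
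\]
Sato's broadcast bound gives only the term $R_1$ in this limit. For small $R_1>0$, condition (\ref{eq:exact}) fails, so the minimizer in (\ref{eq:Delta}) has $\lambda<1$. Plain superposition then stays a fixed distance from capacity, while the noiseberg scheme approaches it.
\end{rem}

\begin{rem}
The outer bound extends to the $K$-user degraded channel $Y_i=\sum_jX_j+Z_i$ with $N_1>\dots>N_K$. Define $H_i$ and $\Delta_i$ with $(P_i,N_i,N_{i+1})$ in place of $(P_1,N_1,N_2)$. Give receiver $i$ the inputs $X_1,\ldots,X_{i-1}$ and add the resulting Fano bounds. This produces one bracket as in (\ref{eq:sum}) for each $X=\sum_{j>i}X_j$. Each bracket is bounded by (\ref{eq:cost}), and also by de Bruijn's identity with the Cram\'er--Rao inequality. Hence
\[
\sum_{i=1}^KR_i\le\frac12\log\frac{\sum_jP_j+N_1}{N_K}-\sum_{i=1}^{K-1}\max\Big\{H_i\Big(\sum_{j>i}P_j\Big),\ \Delta_i(R_i)\Big\}.
\]
Keeping only the terms $H_i$ recovers the sum capacity of \cite{JV}. We do not claim a vanishing gap for $K>2$.
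\end{rem}

\section{Conclusion}
\label{sec:concl}
We proved a sharp logarithmic Sobolev inequality under convex order and used it to bound the capacity region of the two-user Gaussian degraded interference channel. The bound determines the whole region to within a gap that vanishes with the received power, and the same argument is exact under condition (\ref{eq:exact}). Whether the noiseberg scheme is exactly optimal at finite power when this condition fails is left open.

\end{document}
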